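# THE BREAKDOWN OF THE BIC MARKOV ORDER ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Csiszár and Shields proved that the Bayesian Information Criterion (BIC) recovers the order of an irreducible Markov chain on a finite alphabet $A$ with no prior bound on the order. We determine how many of the $n$ observed symbols of a stationary irreducible chain must be changed to make it fail. If the transition probabilities are positive and not all equal, we find the exact almost sure asymptotics of this number. Its order is $n^{\gamma}(\log n)^{1-\gamma}/\log\log n$, where $\gamma<1/2$ is determined by the least likely cycle of the chain and can be arbitrarily small. For the uniform i.i.d. process the number is asymptotic to $4\log|A|\sqrt{n/\log n}$, and for a chain with a forbidden block it is bounded. Given a valid prior bound, BIC tolerates order $\sqrt{n\log n}$ changes for every chain with positive transition probabilities, so removing the bound has a price. An increasing penalty $c_k\log n$ avoids this price for all such chains exactly when $c_k$ grows faster than every exponential.

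## 1. Introduction.

Let $Q$ be the law of a stationary Markov chain $X_1,X_2,\ldots$ on an alphabet $A$ of $m\ge2$ symbols. We write $Q(w)$ for the probability of a word $w$ and $Q(a|w)$ for the probability that the symbol $a$ follows it. The *order* $k_0$ is the least number of past symbols on which the law of the next symbol depends. The chain is *irreducible* if its $k_0$-blocks of positive probability communicate, and *positive* if $Q(w)>0$ for all $w$. Logarithms are natural.

For $y\in A^n$, let $P_{\mathrm{ML}(k)}(y)$ be the maximum likelihood over chains of order at most $k$, with arbitrary initial distribution. The criterion of Schwarz [9] selects

$$\hat k(y)=\arg\min_{0\le k<n}\big(-\log P_{\mathrm{ML}(k)}(y)+\pi_k\big),\qquad \pi_k=\tfrac12(m-1)m^k\log n. \tag{1.1}$$

Csiszár and Shields [3] proved that $\hat k(X_1^n)=k_0$, eventually almost surely, for every irreducible chain. Previously, consistency was known when the minimum is restricted by a prior bound on the order [6].

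We ask how far this theorem extends to samples containing errors. Define the *breakdown number*

$$b_n=\min\{d(X_1^n,y):\ y\in A^n,\ \hat k(y)\ne k_0\},$$

where $d$ is Hamming distance. The theorem of [3] says that $b_n\ge1$ eventually. Our main result gives the growth of $b_n$.

Let $Q$ be positive. For a word $u$, let $u^\infty=uuu\cdots$, let $R_u(v)$ be the frequency of the word $v$ in $u^\infty$, and put

$$\lambda(u)=-\sum_{w\in A^{k_0},\,a\in A}R_u(wa)\log Q(a|w),\qquad \Lambda=\max_u\lambda(u),\qquad \gamma=\frac{\log m}{\Lambda+\log m}.$$

The maximum is attained on a simple cycle of the graph of $k_0$-blocks. Take $u$ to be a de Bruijn cycle containing each $(k_0+1)$-block once. Jensen's inequality then shows that $\Lambda\ge\log m$, with equality only for the uniform i.i.d. process.

For $k\ge k_0$ and a nonnegative array $N$ on $A^{k+1}$, put $N(w\cdot)=\sum_aN(wa)$ and

$$\Psi_k(N)=\sum_{w\in A^k}\sum_{a\in A}N(wa)\log\frac{N(wa)}{N(w\cdot)Q(a|w)}. \tag{1.2}$$

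A word is *primitive* if it is not a power of a shorter word. Let $F_n$ be the least $t\ge0$ such that

$$\Psi_k(nQ+tR_u)\ge\pi_k\quad\text{for some primitive }u\text{ and some }k\ge\max(|u|,k_0+1). \tag{1.3}$$

Thus $F_n$ is the amount of periodic text that must be added to the expected block counts to pay the penalty of a higher order. It is not random.

**THE BREAKDOWN THEOREM.** *For a stationary irreducible Markov chain $Q$, the following hold almost surely.*

(i) *If $Q$ is positive and is not the uniform i.i.d. process, then $\gamma<1/2$ and*
$$b_n\sim\frac{\Lambda F_n}{\log\log n},\qquad\text{where }F_n\asymp n^{\gamma}(\log n)^{1-\gamma}.$$

(ii) *If $Q$ is the uniform i.i.d. process, then $b_n\sim4\log m\,\sqrt{n/\log n}$.*

(iii) *If $Q$ is not positive, then $b_n$ is eventually bounded by a constant depending only on $Q$.*

For example, let $Q$ be i.i.d. with a unique least likely symbol, of probability $q>0$. Then $\Lambda=\log(1/q)$ and, for large $n$,

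$$F_n=\min_{k\ge1}\,nq^k\varphi^{-1}\!\Big(\frac{\pi_k}{nq^k}\Big),\qquad \varphi(t)=(q+t)\log\Big(1+\frac tq\Big)-(1+t)\log(1+t).$$

A coin with $q=0.1$ has $\gamma\approx0.23$, and every exponent in $(0,1/2)$ occurs.

The exponent comes from the order at which the expected count $ne^{-\Lambda k}$ of the rarest block falls to the size of the penalty. At that order one well placed substitution, which repairs a single defect in an otherwise periodic segment, creates about $\Lambda^{-1}\log\log n$ rare blocks. Most of our work goes into showing that no pattern of substitutions does better.

The exponent does not depend on the errors being chosen after the sample is seen. In case (i), overwriting a fixed set of times, with $O(F_n)$ of them up to $n$, makes BIC wrong for all large $n$ (Remark 1). The upper bounds in (i) and (ii) also apply to the Bayesian and normalized maximum likelihood estimators studied in [3] (Remark 2).

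The second theorem shows that the loss is caused by the absence of a prior bound, and identifies the penalties that prevent it. Replace $\pi_k$ in (1.1) by $c_k\log n$, where $0\le c_0<c_1<\cdots$, and let $b_n'$ be the resulting breakdown number. A prior bound $K\ge k_0$ is represented by allowing $c_k=\infty$ for all $k>K$.

**THE PENALTY THEOREM.** *If $c_k^{1/k}\to\infty$, in particular if a valid prior bound is imposed, then $\liminf b_n'/\sqrt{n\log n}>0$ almost surely, for every positive chain. Otherwise, for every $\varepsilon>0$ there is a positive i.i.d. process for which, almost surely, $b_n'\le n^\varepsilon$ infinitely often.*

In particular, raising the number of parameters in the penalty to a fixed power does not remove the phenomenon.

The closest earlier work is the following.

1. Csiszár [2] proved consistency without a prior bound for the penalty $cm^k\log n$, for every $c>0$. Van Handel [10] proved it for $Cm^k\log\log n$, with $C$ large and a logarithmic cutoff. Both results concern samples without errors.
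2. Collet, Galves and Leonardi [1] studied the recovery of a context tree under small independent noise. Our errors are arbitrary, and their number is a vanishing fraction of $n$.
3. Measuring robustness by the number of replaced observations that overturns a conclusion goes back to Ylvisaker [11] and Donoho and Huber [4]. That self-overlapping words occur in clumps is a standard idea in word statistics; see [8].

We know of no earlier determination of $b_n$, or of its exponent.

The constant $\Lambda$ also marks the limit of the typicality theorem of [3]. That theorem says that for each $0<\beta<1/2$ there is an $\alpha>0$ with the following property: eventually almost surely, the empirical frequencies of all blocks of length at most $\alpha\log n$ have relative error below $n^{-\beta}$. For positive chains, the supremum of such $\alpha$ is $(1-2\beta)/\Lambda$ (Proposition 3). Finer deviation bounds for block counts appear in [2], and we claim no novelty for the sufficiency half of this statement.

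The paper is organized as follows.

1. Section 2 proves parts (i) and (ii) of the breakdown theorem, assuming two typicality lemmas.
2. Section 3 proves those lemmas and Proposition 3.
3. Section 4 proves the penalty theorem.
4. The Appendix gives the elementary proof of part (iii).

## 2. Proof of the breakdown theorem.

In Sections 2–4 the chain is positive. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $k$ or $y$. Put

$$\ell_n=\frac{\log n}{\log m},\qquad L=\log\log n,\qquad \mu=nQ.$$

Choose $\eta>0$ with $Q(a|w)\ge\eta$ for all $a$ and all finite $w$, and let $\rho=1-\eta$. Then

$$Q(w)\ge ce^{-\Lambda|w|},\qquad Q(ww')\le\rho^{|w'|}Q(w). \tag{2.1}$$

The first bound follows by splitting a walk on $k_0$-blocks into cycles and a path of bounded length. For fixed $u$, the blocks $w$ of $u^\infty$ satisfy $Q(w)\asymp e^{-\lambda(u)|w|}$. We call $u$ *extremal* if it is primitive and $\lambda(u)=\Lambda$.

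Changing one symbol changes the probability of a word by a bounded factor. Hence the Hamming ball $B(W,r)$ about a word $W$ satisfies, for $0<z\le1$,

$$Q(B(W,r))\le\sum_{i\le r}\binom{|W|}iC^iQ(W)\le z^{-r}e^{Cz|W|}Q(W). \tag{2.2}$$

Taking $z=1/\log n$ gives

$$\mu(B(W,r))\le Ce^{rL}\mu(W),\qquad |W|\le3\ell_n. \tag{2.3}$$

We write $p(v)$ for the least period of $v$. By the theorem of Fine and Wilf [5], a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. In particular:

(FW) Two periodic sequences with periods at most $p_0$ that agree in $2p_0$ consecutive places agree everywhere.

Let $N_y(v)$ be the number of occurrences of $v$ in $y$, and let $N_y(B)=\sum_{v\in B}N_y(v)$. Write $X=X_1^n$ and $\xi=N_X-\mu$.

**LEMMA 1.** *Let $\varepsilon>0$. Eventually almost surely,*

(a) $\sum_{v\in A^{k+1}}\xi(v)^2/(1+\mu(v))\le m^k\sqrt{\log n}$ *for all $k\le\ell_n$;*

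(b) $|\xi(v)|\le n^\varepsilon\sqrt{1+\mu(v)}$ *for all words $v$ of length at most $3\ell_n$.*

**LEMMA 2.** *Eventually almost surely, $N_X(B)\le C\mu(B)+\log^3n$ for every Hamming ball $B$ of words of length at most $3\ell_n$, including balls of radius zero.*

From now on we fix a sample path for which these conclusions and the ergodic theorem hold, and take $n$ large. All $o(\cdot)$ terms are uniform over the orders $k$ and sequences $y$ under consideration.

Given $y$, put $b=d(X,y)$ and call the positions where $y$ and $X$ differ *substitutions*. Given also $k$, a *window* is a set of $k+1$ consecutive positions, and $\delta=N_y-N_X$ is regarded as an array on $A^{k+1}$. Thus $\|\delta\|_1\le2(k+1)b$. The entries $wa$, $a\in A$, form the *row* $w$ of an array. Each row's contribution to (1.2) is nonnegative, continuous, convex and homogeneous of degree one, and it vanishes at $\mu$.

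The likelihood is maximized by the empirical transition probabilities. Hence, for $k>k_0$,

$$\log\frac{P_{\mathrm{ML}(k)}(y)}{P_{\mathrm{ML}(k_0)}(y)}=\Psi_k(N_y)-\Psi_{k_0}(N_y)+\log\frac{Q(y_1^{k_0})}{Q(y_1^k)}, \tag{2.4}$$

and the last term lies in $[0,Ck]$.

For a signed array $e$, let

$$D(e)=\sum_v\frac{e(v)^2}{\mu(v)+|e(v)|}.$$

Then $\Psi_k(\mu+e)\le CD(e)$ whenever $\mu+e\ge0$, and this holds row by row. Indeed, let $E=\max_a|e(wa)|$. If $E\le\mu(w)/(2m)$, the $\chi^2$ bound for relative entropy shows that row $w$ contributes at most $CE^2/\mu(w)$. Otherwise it contributes at most $3mE\log(1/\eta)$.

We also have $D(e+e')\le4D(e)+4D(e')$, and each term of $D(\xi)$ is at most $1+\xi(v)^2/(1+\mu(v))$. Lemma 1(a) therefore gives

$$\Psi_k(N_y)\le CD(\delta)+Cm^k\sqrt{\log n},\qquad k_0\le k\le\ell_n. \tag{2.5}$$

This remains true when $\Psi_k$ and $D$ are both restricted to a set of rows. The last term is $o(\pi_k)$.

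Suppose that $b=o(\sqrt{n\log n})$. By (2.5), $\Psi_{k_0}(N_y)=o(\log n)$. We say that an order *loses* or *wins* if its score in (1.1) is strictly larger or strictly smaller than that of $k_0$.

Every $k<k_0$ loses. The frequencies of blocks of fixed length in $y$ converge to $Q$, so $-n^{-1}\log P_{\mathrm{ML}(k)}(y)$ converges to the conditional entropy given $k$ symbols. This is strictly larger for $k<k_0$ than for $k_0$. Every $k>\ell_n$ also loses, since (2.4) is at most $n\log m$. For the remaining orders and fixed $\varepsilon>0$, (2.4) gives two criteria.

(L) Order $k$ loses if $\Psi_k(N_y)\le\pi_k/3$, or if $k\ge c\log n$ and $\Psi_k(N_y)\le(1-\varepsilon)\pi_k$.

(W) Order $k$ wins if $\Psi_k(N_y)\ge(1+\varepsilon)\pi_k$.

### 2.1. *The nonuniform case.*

Here $\Lambda>\log m$. Define the real number $\kappa$ and the scale $g=g_n$ by

$$g=m^\kappa\log n=ne^{-\Lambda\kappa},\qquad\text{so that}\qquad g=n^\gamma(\log n)^{1-\gamma}.$$

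For $k=\kappa+s$ we have $\pi_k\asymp gm^s$, and $\mu(v)\ge cge^{-\Lambda s}$ on $A^{k+1}$. Consequently, if $\|e\|_1\le t$,

$$\frac{D(e)}{\pi_k}\le C\min\Big\{\frac tg\,m^{-s},\ \Big(\frac tg\Big)^2\Big(\frac{e^\Lambda}m\Big)^s\Big\}. \tag{2.6}$$

We first locate the optimum in (1.3). We then bound the effect of substitutions on rare blocks, crudely for general blocks and sharply for periodic ones.

**LEMMA 3.** *We have $F_n\asymp g$. For large $n$, a pair $(u,k)$ attaining $F_n$ has $u$ extremal, $|u|\le C$ and $|k-\kappa|\le C$.*

PROOF. If $u$ is primitive and $k\ge\max(|u|,k_0)$, then $u^\infty$ has $|u|$ distinct $k$-blocks, each with one successor. So $\Psi_k(R_u)=\lambda(u)$.

Fix an extremal $u$ and take $k=\lceil\kappa\rceil$. Homogeneity and continuity give the following. If an array $N$ equals $tR_u+O(g)$ on the rows of the $k$-blocks of $u^\infty$, and $t/g$ exceeds a sufficiently large constant, then

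$$\Psi_k(N)\ge\Lambda t/2\ge2\pi_k. \tag{2.7}$$

Applying this to $\mu+tR_u$ shows that $F_n\le Cg$.

Now let (1.3) hold for some $(u,k)$ with $t\le Cg$. By (2.6), $|k-\kappa|\le C$ and $t\ge cg$. In particular only finitely many pairs compete, and the minimum is attained. Moreover,

$$cg\le\pi_k\le CD(tR_u)\le\frac{Cg^2}{|u|\min_v\mu(v)},$$

where $v$ runs over the $(k+1)$-blocks of $u^\infty$. Since $\mu(v)\ge cg$, this bounds $|u|$. It also gives $\min_v\mu(v)\le Cg$, which forces $\lambda(u)=\Lambda$ for large $n$. □

By convexity, every pair allowed in (1.3) satisfies

$$\Psi_k(\mu+tR_u)\le(t/F_n)\pi_k,\qquad0\le t\le F_n. \tag{2.8}$$

An optimal pair satisfies the reverse inequality for $t\ge F_n$.

**LEMMA 4.** *Fix $\sigma>0$. Let $1\le k\le\ell_n$, and let $T\subset A^{k+1}$ consist of at most $(\log n)^\sigma$ words, each with $\mu(v)\le g(\log n)^\sigma$. Then, uniformly in $T$ and $y$,*

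$$\sum_{v\in T}|\delta(v)|\le CbL+o(g),\qquad |\delta(v)|\le Cb\Big(1+\frac L{p(v)}\Big)+o(g)\quad(v\in T).$$

PROOF. Divide the starting positions into consecutive intervals $I$ of length $k$, the last possibly shorter. Let $r_I$ be the number of substitutions covered by windows starting in $I$. Then $\sum r_I\le2b$, and only intervals with $r_I\ge1$ contribute to $\delta$.

Call such an interval *bad* if, in $X$ or in $y$, two words $v,v'\in T$ start in $I$ at a distance $j>C_0r_IL$. Since $j<k$, these occurrences overlap. They span a word $W$ determined by $(v,v',j)$, and $\mu(W)\le\rho^jg(\log n)^\sigma$. At the same place, $X$ contains a word of the ball $B=B(W,j/(C_0L))$. As $j>C_0L$, (2.3) shows that for $C_0$ large enough

$$\mu(B)\le C(e^{1/C_0}\rho)^jg(\log n)^\sigma\le Cg(\log n)^{-2\sigma-3}.$$

There are at most $k(\log n)^{2\sigma}$ triples $(v,v',j)$. By Lemma 2 there are $O(g/\log^2n)$ bad intervals, and together they contribute $o(g)$ to $\|\delta\|_1$.

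In any other interval with $r_I\ge1$, each of $X$ and $y$ has at most $1+C_0r_IL$ starts of words of $T$. Each has at most $1+C_0r_IL/p(v)$ starts of a given $v\in T$. Summing over $I$ proves the lemma. □

**PROPOSITION 1.** *Fix $K$, $S$ and $p_0$. Let $U$ contain one rotation of each extremal word of length at most $p_0$. Suppose that $|k-\kappa|\le S$ and $b\le Kg/L$. For $u\in U$, let $t_u$ be the number of windows that contain a substitution and in which $y$ shows a block of $u^\infty$. Then*

$$N_y(wa)=\mu(wa)+t_uR_u(wa)+o(g) \tag{2.9}$$

*for every $k$-block $w$ of $u^\infty$ and every $a\in A$. Moreover,*

$$\sum_{u\in U}t_u\le\frac{bL}\Lambda+o(g). \tag{2.10}$$

PROOF. The $k$-blocks of $u^\infty$ and their one-symbol extensions have $\mu\asymp g$. On these words $\xi=o(g)$, by Lemma 1(b).

We first show that few occurrences of a $(k+1)$-block $v$ of $u^\infty$ are destroyed. Let $J=\lceil\sqrt L\rceil$. Mark an occurrence of $v$ in $X$ if another one starts between $J$ and $k$ places later. By (2.1) and Lemma 2, the number of marked occurrences is at most

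$$\sum_{j=J}^k(Cg\rho^j+\log^3n)=o(g).$$

A position is covered by at most $J$ unmarked occurrences. So at most $Jb+o(g)=o(g)$ occurrences are destroyed. It follows that the sum of $\delta$ over the $(k+1)$-blocks of $u^\infty$ is $t_u+o(g)$.

Next let $w$ be a $k$-block of $u^\infty$, and let $v$ be a word $wa$ or $aw$ that is not a block of $u^\infty$. Then $p(v)>k-p_0$. Otherwise the Fine–Wilf theorem, applied to $w$, would make $p(v)$ a multiple of $|u|$, and the extra symbol would continue the period. Lemma 4 now gives $\delta(v)=O(b)+o(g)=o(g)$.

The sums $\sum_a\delta(wa)$ and $\sum_a\delta(aw)$ differ by at most 2. Hence the values of $\delta$ on successive $(k+1)$-blocks of $u^\infty$ agree up to $o(g)$. Each is therefore $t_u/|u|+o(g)$, which proves (2.9).

To prove (2.10), define a *stretch* to be a maximal segment of $y$ that is a block of some $u^\infty$, $u\in U$, and has length at least $k+1$. A stretch of length $k+j$ contains $j$ windows, and we call $j$ its *size*. By (FW), distinct stretches overlap in fewer than $2p_0$ places. So at most $2b$ stretches contain a substitution, and it suffices to bound their total size.

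Remove $2p_0$ symbols from each end of these stretches, which makes them disjoint. For a stretch of size $j$, let $r$ be the number of substitutions in its trimmed version. Fix $\varepsilon>0$ and distinguish three classes.

1. *Stretches with $\Lambda j\le((1+\varepsilon)r+\varepsilon)L$.* Their total size is at most $(1+3\varepsilon)bL/\Lambda$.

2. *The other stretches with $j\le2k$.* These have $j>\varepsilon L/\Lambda$ and $rL<\Lambda j/(1+\varepsilon)$. For given $j$, the trimmed stretch is one of a bounded number of words $W$, each with $\mu(W)\le Cge^{-\Lambda j}$. At the same place $X$ contains a word within distance $\Lambda j/((1+\varepsilon)L)$ of $W$. By (2.3) and Lemma 2, the total size is at most
$$\sum_{\varepsilon L/\Lambda<j\le2k}Cj\big(ge^{-\varepsilon\Lambda j/(1+\varepsilon)}+\log^3n\big)=o(g).$$

3. *The other stretches with $j>2k$.* After trimming, each contains at least $j/(4k)$ disjoint pieces of length $2k$. A piece is one of a bounded number of words $W$, with $\mu(W)\le Cge^{-\Lambda k}$. Choosing first $z$ and then $c$ small in (2.2), we get $\mu(B(W,ck))\le Cge^{-\Lambda k/2}$. Lemma 2 bounds the number of pieces with at most $ck$ substitutions, and there are at most $b/(ck)$ other pieces. The total size is thus at most
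$$4b/c+Ck\big(ge^{-\Lambda k/2}+\log^3n\big)=o(g).$$

Since $bL\le Kg$ and $\varepsilon$ is arbitrary, (2.10) follows. □

Call the rows occurring in (2.9) the *$U$-rows*. They are bounded in number and their entries are $O(g)$. By (FW), different words of $U$ use different rows. Homogeneity and uniform continuity therefore show that the $U$-rows contribute

$$\sum_{u\in U}\Psi_k(\mu+t_uR_u)+o(g) \tag{2.11}$$

to $\Psi_k(N_y)$.

PROOF OF PART (i) COMPLETED. *The lower bound.* Fix $\varepsilon_0\in(0,1)$ and suppose that $b\le(1-\varepsilon_0)\Lambda F_n/L$. We show that every $k\in(k_0,\ell_n]$ loses.

We have $\|\delta\|_1\le Cg\log n$. By (2.5), (2.6) and (L), all orders with $|k-\kappa|>C_1L$ lose, for a suitable $C_1$.

For the other orders there is a constant $\sigma_0$ such that $\pi_k$ and all $\mu(v)$, $v\in A^{k+1}$, are at least $g(\log n)^{-\sigma_0}$. Put

$$\theta=(\log n)^{-\sigma_0-2},\qquad T=\{v:|\delta(v)|>\theta\mu(v)\}.$$

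Words outside $T$ contribute at most $\theta\|\delta\|_1=o(\pi_k)$ to $D(\delta)$. Also $\mu(T)\le\|\delta\|_1/\theta$, so Lemma 4 applies to $T$ with $\sigma=2\sigma_0+4$. It gives

$$\sum_{v\in T}|\delta(v)|\le Cg. \tag{2.12}$$

Now apply (2.6) to the restriction of $\delta$ to $T$. We obtain a constant $S$ such that all orders with $|k-\kappa|>S$ lose.

Let $|k-\kappa|\le S$, so that $\pi_k\asymp g$ and $\mu(v)\ge cg$ on $A^{k+1}$. Fix $\varepsilon>0$ and call $v$ *heavy* if $|\delta(v)|>\varepsilon\mu(v)$. A heavy word lies in $T$ and has $|\delta(v)|\ge c\varepsilon g$. By the second bound of Lemma 4, its period is at most some $p_0=p_0(\varepsilon)$. By (2.12), it has $\mu(v)\le Cg/\varepsilon$. Hence it is a block of $u^\infty$ for an extremal $u$ with $|u|\le p_0$.

With this $p_0$ in Proposition 1, all heavy words lie in $U$-rows. By (2.5) and (2.12), the other rows contribute at most $C\varepsilon g+o(g)$ to $\Psi_k(N_y)$, where $C$ does not depend on $\varepsilon$. By (2.10), $\sum t_u\le(1-\varepsilon_0)F_n+o(g)$. So (2.8) and (2.11) give

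$$\Psi_k(N_y)\le(1-\varepsilon_0)\pi_k+C\varepsilon g+o(g).$$

For small $\varepsilon$, criterion (L) shows that $k$ loses.

*The upper bound.* Fix $0<\varepsilon<1/4$, and let $(u,k)$ attain $F_n$. Put $j=\lfloor(1-\varepsilon)L/\Lambda\rfloor$, and let $W$ be the prefix of $u^\infty$ of length $k+j$. For $k/3\le i\le2k/3$, obtain $W_i$ by changing the $i$th symbol of $W$.

There are of order $\log n$ such words, and $\mu(W_i)\asymp g(\log n)^{\varepsilon-1}$. By Lemma 1(b), they have at least $cg(\log n)^\varepsilon$ occurrences in $X$ altogether.

Discard each occurrence that overlaps a later one starting at least $C_2L$ places after it. By (2.1) and Lemma 2, the number discarded is at most $Ck^2g\rho^{C_2L}+C\log^6n$. This is $o(g)$ if $C_2$ is large. Two remaining occurrences can overlap only if they start within $C_2L$ of each other. We can therefore select $cg(\log n)^\varepsilon/L$ disjoint ones.

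In $b=\lceil(1+3\varepsilon)\Lambda F_n/L\rceil$ of them, change the defective symbol so as to obtain $W$. Each of the $j$ windows inside such a copy of $W$ contains the substitution. Thus $t_u\ge bj\ge(1+\varepsilon)F_n$. By Lemma 3, Proposition 1 applies. From (2.11) and the reverse of (2.8),

$$\Psi_k(N_y)\ge(1+\varepsilon)\pi_k-o(g).$$

By (W), order $k$ wins. □

**REMARK 1.** Fix an extremal $u$. For every large $i$, overwrite the $\lceil Kg_{2^i}\rceil$ symbols following time $2^i$ by a prefix of $u^\infty$. This affects $O(g_n)$ of the first $n$ symbols. Take $k=\lceil\kappa\rceil$. The number $t$ of windows inside overwritten segments is at least $cKg_n$, and only $O(\log^2n)$ windows straddle their ends. So $N_y=tR_u+O(g)$ on the rows of $u^\infty$, with a constant independent of $K$. For large $K$, (2.7) and (W) show that $\hat k(y)\ne k_0$ for all large $n$.

### 2.2. *The uniform case.*

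Now $k_0=0$, and $\mu(v)=nm^{-k-1}$ on $A^{k+1}$. Put

$$b^*=\frac{4\sqrt{n\log n}}{\ell_n}=4\log m\sqrt{\frac n{\log n}},\qquad h(k)=\min\{k,(\ell_n/2-k)^+\}.$$

Note that $h(k)\le\ell_n/4$.

**PROPOSITION 2.** *Fix $0<\varepsilon<1/4$. If $1\le k\le\ell_n$ and $b\le b^*$, then $\delta=\delta'+\delta''$, where $\delta'$ has at most one nonzero entry in each row and*

$$\|\delta'\|_1\le b\,(h(k)+\varepsilon\ell_n),\qquad\|\delta''\|_2\le C\varepsilon\sqrt{n\log n}.$$

*The constant $C$ does not depend on $\varepsilon$.*

PROOF. If $k\le\varepsilon\ell_n$, take $\delta'=0$. Otherwise let $p_0=\lceil\varepsilon^{-2}\rceil$, and call a word *periodic* if its least period is at most $p_0$. By (FW), each row contains at most one periodic word.

Call a substitution *crowded* if more than $p_0$ substitutions, itself included, lie within distance $k$ of it. A maximal set of crowded substitutions at mutual distances greater than $2k$ has at most $b/p_0$ members. Hence at most $(5k+1)b/p_0$ windows contain a crowded substitution. Perform the crowded substitutions last, and put their effect into $\delta''$. Its norm is at most $12kb/p_0$.

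Perform the other substitutions one at a time. A substitution at $i$ replaces the old contents of $k+1$ windows by new contents. A nonperiodic word occurs at most $1+k/p_0$ times among the old contents, and likewise among the new. The change in the counts of nonperiodic words therefore has Euclidean norm at most

$$2\sqrt{(k+1)(1+k/p_0)}\le3\varepsilon k.$$

Put this change into $\delta''$. Also put there the periodic contents of windows having fewer than $2p_0$ positions on one side of $i$. There are at most $8p_0$ of these.

The remaining periodic contents are all old or all new, because by (FW) the $2p_0$ symbols before $i$ determine the symbol at $i$. Suppose there are $j\ge1$ of them. Then $j\le k+1$, and by (FW) they span a periodic word of length at least $k+j$. This word lies within distance $k$ of $i$, so it differs from $X$ in at most $p_0$ places.

If $k+j\ge(1/2+\varepsilon)\ell_n$, then near $i$ the sample contains a word of length $\lceil(1/2+\varepsilon)\ell_n\rceil$ within distance $p_0$ of a periodic word. By (2.3) and Lemma 2, this happens for at most $n^{1/2-\varepsilon/2}$ positions $i$. Their effect is $o(\sqrt n)$ and goes into $\delta''$.

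For all other $i$ we have $j\le h(k)+\varepsilon\ell_n$, and these contributions form $\delta'$. Since $b\ell_n\le4\sqrt{n\log n}$, the stated bounds follow. □

PROOF OF PART (ii) COMPLETED. Let $\Pi$ be the orthogonal projection that subtracts from each entry the mean of its row. If $e$ has at most one nonzero entry per row, then $\|\Pi e\|_2^2=(1-1/m)\|e\|_2^2$.

Suppose that $k\le(1/2-\varepsilon)\ell_n$ and $b\le2b^*$. Then $\xi(v)$ and $\delta(v)$ are $o(\mu(v))$, uniformly in $v$. Taylor expansion of each row about its mean gives

$$\frac{\Psi_k(N_y)}{\pi_k}=(1+o(1))\frac{\|\Pi(\xi+\delta)\|_2^2}{(1-1/m)\,n\log n}. \tag{2.13}$$

In this range Lemma 1(a) gives $\|\xi\|_2^2=o(n\log n)$.

For the lower bound, let $b\le(1-\varepsilon_0)b^*$ and take $\varepsilon$ small compared with $\varepsilon_0$. If $k\le\varepsilon\ell_n$ or $k\ge(1/2-\varepsilon)\ell_n$, Proposition 2 gives $\|\delta\|_2\le C\varepsilon\sqrt{n\log n}$. Then $D(\delta)\le C\varepsilon^2\pi_k$, and $k$ loses by (2.5) and (L). For the other orders, Proposition 2 and (2.13) give

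$$\Psi_k(N_y)/\pi_k\le(1-\varepsilon_0+C\varepsilon)^2+o(1),$$

and again $k$ loses.

For the upper bound, fix $0<\varepsilon<1/20$ and let $k=\lfloor(1/4-\varepsilon)\ell_n\rfloor$. Denote two symbols by 0 and 1. By Lemma 1(b), the word $0^k10^k$ has at least $cn^{1/2+2\varepsilon}/\log n$ disjoint occurrences. In $b=\lceil(1+5\varepsilon)b^*\rceil$ of them, change the middle symbol to 0.

The count of $0^{k+1}$ rises by $(k+1)b$, and the counts of $k+1$ other words fall by $b$ each. The second change has norm $b\sqrt{k+1}=o(\sqrt{n\log n})$. By (2.13),

$$\Psi_k(N_y)/\pi_k\to(1+5\varepsilon)^2(1-4\varepsilon)^2>1,$$

so $k$ wins. □

**REMARK 2.** By Lemma 3 of [3], the Krichevsky–Trofimov mixture of order $k$ is at least $P_{\mathrm{ML}(k)}\exp(-\pi_k-Cm^k)$. Summing this inequality over $A^n$ gives the same bound for the normalized maximum likelihood. At order $k_0$, both are at most $P_{\mathrm{ML}(k_0)}$. For the sequences constructed above, (2.4) exceeds $(1+c)\pi_k$ at an order $k\asymp\log n$. These sequences therefore also defeat the two corresponding order estimators, for any positive prior on the orders that decays polynomially. We do not claim matching lower bounds for those estimators.

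## 3. Proof of the typicality lemmas.

The first proof uses the martingales of [3], Section 3, with higher moments in place of Kolmogorov's inequality. We need the following form of the Burkholder–Rosenthal inequality ([7], Theorem 2.11). If $M$ is a martingale starting at zero with increments bounded by 1, and $p\ge2$, then

$$\Big\|\max_{i\le n}|M_i|\Big\|_{L^p}\le C_p\big(\|\langle M\rangle_n\|_{L^{p/2}}^{1/2}+1\big),$$

where $\langle M\rangle$ is the predictable quadratic variation.

PROOF OF LEMMA 1. Put

$$Z_n(v)=\sum_{t=1}^n\big[\mathbb 1(X_t^{t+|v|-1}=v)-Q(v)\big],\qquad z(v)=\frac{\|\max_{i\le n}|Z_i(v)|\|_{L^p}}{\sqrt{1+nQ(v)}}.$$

We claim that

$$z(v)\le C_p\quad\text{for all }n\text{ and }v. \tag{3.1}$$

For $|v|\le k_0$, the Poisson equation for a finite irreducible chain writes $Z_n(v)$ as a martingale with bounded increments plus a bounded term. This gives the claim for these words.

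For $|w|\ge k_0$ and $q=Q(a|w)$, the sequence $Z_n(wa)-qZ_n(w)$ is a martingale with increments bounded by 1. Its predictable variation is at most $nQ(w)+Z_n(w)$. Since $1+nQ(w)\le(1+nQ(wa))/q$ and $\eta\le q\le\rho$, we obtain

$$z(wa)\le\sqrt\rho\,z(w)+C_p\sqrt{1+z(w)}.$$

As $\rho<1$, this recursion stays bounded, proving (3.1).

Note that $\xi(v)=Z_{n-|v|+1}(v)+O(1)$. Apply (3.1) with $p=12$, and then Minkowski's inequality. The maximum over $2^{i-1}<n\le2^i$ of the sum in (a) has $L^6$ norm at most $Cm^k$. It exceeds $m^k\sqrt{\log2^{i-1}}$ with probability $O(i^{-3})$. These probabilities are summable over $k\le i$ and $i\ge2$, so (a) follows from the Borel–Cantelli lemma.

For (b), each of the $O(n^3)$ words violates the bound with probability at most $C_pn^{-\varepsilon p}$. Take $p>5/\varepsilon$. □

PROOF OF LEMMA 2. Let $B\subset A^\ell$. Given the entire past, the next $\ell$ symbols form a word of $B$ with probability at most $\eta^{-k_0}Q(B)$. Let $Y$ count the occurrences of words of $B$ that start in a fixed residue class modulo $\ell$. Successive conditioning gives

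$$\mathbb E\,e^Y\le\exp\big(2\eta^{-k_0}\mu(B)/\ell\big).$$

So $Y$ exceeds $(2\eta^{-k_0}\mu(B)+\log^3n)/\ell$ with probability at most $\exp(-c\log^2n)$. The number of balls and residue classes is polynomial in $n$. The Borel–Cantelli lemma and summation over the classes finish the proof. □

**PROPOSITION 3.** *Let $Q$ be positive, $0<\beta<1/2$ and $\alpha>0$. Consider the assertion that, eventually almost surely,*

$$\Big|\frac{N_X(v)}{(n-|v|+1)Q(v)}-1\Big|<n^{-\beta}\quad\text{for all }v\text{ with }|v|\le\alpha\log n.$$

*It is true if $\alpha\Lambda<1-2\beta$ and false if $\alpha\Lambda>1-2\beta$.*

PROOF. The first statement follows from Lemma 1(b), since $\mu(v)\ge cn^{1-\alpha\Lambda}$.

For the second, decrease $\alpha$ if necessary so that $1-2\beta<\alpha\Lambda<1$. Let $v$ be the prefix of length $k=\lfloor\alpha\log n\rfloor$ of $u^\infty$, with $u$ extremal. Then $\mu(v)\to\infty$ and $\mu(v)=o(n^{2\beta})$.

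The covariance of two occurrence indicators at lag $j$ is always at least $-Q(v)^2$. For $j\ge k$ it is at least $-Ce^{-c(j-k)}Q(v)^2$, by geometric mixing. Hence $\operatorname{Var}N_X(v)\ge(1-o(1))\mu(v)$.

By (3.1) with $p=4$ and the Paley–Zygmund inequality, $N_X(v)$ differs from its mean by at least $\frac12\sqrt{\mu(v)}$ with probability bounded away from zero. For large $n$ this exceeds $n^{-\beta}\mu(v)$. □

## 4. Proof of the penalty theorem.

Suppose first that $c_k^{1/k}\to\infty$, and let $b\le\varepsilon\sqrt{n\log n}$. As in Section 2, the orders below $k_0$ and above $\ell_n$ lose. For $k_0<k\le\ell_n$, (2.1) gives $D(\delta)\le Ck^2e^{\Lambda k}b^2/n$. By (2.4) and (2.5),

$$\log\frac{P_{\mathrm{ML}(k)}(y)}{P_{\mathrm{ML}(k_0)}(y)}\le Ck^2e^{\Lambda k}\big(\varepsilon^2\log n+\sqrt{\log n}\big).$$

The hypothesis implies $c_k-c_{k_0}\ge ck^2e^{\Lambda k}$ for all $k>k_0$. For small $\varepsilon$, all these orders lose. So $b_n'>\varepsilon\sqrt{n\log n}$ eventually.

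Suppose next that $c_k\le G^k$ for some $G>1$ and infinitely many $k$. We may assume $\varepsilon<1$. Choose a positive i.i.d. process in which the symbol 0 has a probability $q\le1/m$ so small that $G<q^{-\varepsilon/4}$.

For such $k$, take $n=\lfloor q^{-k}\rfloor$. Then $c_k=O(n^{\varepsilon/4})$ and $\mu(0^k)\le1$. By Lemma 2, $N_X(0^k)=O(\log^3n)$.

Overwrite the first $k+\lceil n^{\varepsilon/2}\rceil$ symbols by zeros. In row $0^k$, the entry $N_y(0^{k+1})$ is at least $n^{\varepsilon/2}$ and the other entries are $O(\log^3n)$. So $\Psi_k(N_y)\ge cn^{\varepsilon/2}$, while $\Psi_0(N_y)=o(\log n)$. By (2.4), order $k$ wins when $k$ is large. Hence $b_n'\le n^\varepsilon$ infinitely often. □

## APPENDIX

We prove part (iii) of the breakdown theorem. If $Q$ is not positive, there are $w\in A^{k_0}$ and $a\in A$ with $Q(w)>0$ and $Q(a|w)=0$. Put $u=wa$ and $k=2|u|$, and fix an integer $M>k+(m-1)m^k/2$.

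Overwrite the beginning of the sample to obtain $y=u^Mx$, where $x$ is the unchanged remainder. Almost surely $u$ does not occur in $x$, while $w$ eventually occurs at least $cn$ times. The empirical probability in $y$ of $a$ after $w$ is therefore at most $C/n$, and

$$P_{\mathrm{ML}(k_0)}(y)\le(C/n)^MP_{\mathrm{ML}(k_0)}(x).$$

Now consider the following chain of order $k$, started at $y_1^k$. In a context containing $u$, it chooses the next symbol uniformly. In any other context, it chooses uniformly with probability $1/n$ and otherwise follows the maximum likelihood fit of order $k_0$ to $x$.

Every $k$-block of $u^M$ contains $u$, so the symbols of $u^M$ contribute a constant factor to the likelihood. Each of the first $k$ symbols of $x$ has probability at least $1/(mn)$. The later contexts lie inside $x$ and do not contain $u$. Thus

$$P_{\mathrm{ML}(k)}(y)\ge cn^{-k}P_{\mathrm{ML}(k_0)}(x).$$

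The ratio of the two maximum likelihoods of $y$ is at least $cn^{M-k}$, which eventually exceeds $e^{\pi_k}$. So order $k$ wins, and $b_n\le M(k_0+1)$. □
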